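\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\LEFA}{\textsc{LEFA}\xspace}
\newcommand{\LWMEFA}{\textsc{LWMEFA}\xspace}

\title{A Short Proof that Envy-Free Allocations Exist\\ for Leontief Agents Demanding at Least Two Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inamdar, Jain and Pandey proved that indivisible goods admit a complete envy-free allocation under Leontief preferences whenever each agent demands at least two goods, and that for $n$ agents and $m$ goods one can be found in $\mathcal{O}(mn)$ time. Their proof colours an auxiliary multigraph. We prove the same theorem in a few lines with a known picking rule: every agent but the last names one good that it demands, each named good goes to an agent that named it, and the last agent takes the rest. We then refine the rule to show that, under the same hypothesis, every non-wasteful envy-free partial allocation extends to a complete envy-free one. Consequently, if each agent demands at least two goods, their $2^{\mathcal{O}(n\log n)}\cdot\mathrm{poly}$ time bound for maximising welfare among envy-free allocations holds without their further assumption that some good is demanded by everyone.
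\end{abstract}

\medskip
\textbf{AI Disclosure.} The text and proofs of this paper were produced by a large language model.

\section{Introduction}

Suppose that a data centre must hand over all of its $8$ GPUs, $32$ cores, $12$ memory blocks and $6$ disks to three teams. Each team runs jobs of one kind, each job consumes a fixed combination of resources, and a team judges a share by the number of whole jobs that fit into it. Preferences of this form are called \emph{Leontief preferences}. Can all the hardware be divided so that no team would rather have the share of another?

\begin{example}\label{ex:intro}
Let the requirements of one job be as follows.
\begin{center}
\small
\begin{tabular}{lcccc}
\toprule
 & GPUs & cores & memory & disks\\
\midrule
Team $A$ (translation) & $2$ & $4$ & $1$ & $0$\\
Team $B$ (video)       & $1$ & $8$ & $0$ & $1$\\
Team $C$ (archive)     & $0$ & $0$ & $3$ & $2$\\
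\bottomrule
\end{tabular}
\end{center}
Give every GPU to $A$, every core to $B$, and everything else to $C$. The shares of $A$ and $B$ tempt nobody, because no job runs on a single resource. The share of $C$ does not tempt $A$, which needs GPUs, or $B$, which needs cores.
\end{example}

The main theorem of Inamdar, Jain and Pandey~\cite[Theorem~2]{IJP26} says that such a division exists, and can be found in linear time, whenever every agent demands at least two goods. After setting aside the case of one agent, they choose two demanded goods for each of the $n$ agents and regard these pairs as the edges of a multigraph. They colour it properly with $n$ colours, using the greedy colouring bound if the maximum degree is less than $n$ and a separate construction if it equals $n$. The colour classes become the bundles. We know of no other proof of the theorem in this generality.

A proper colouring makes each bundle worthless to all agents, \emph{including its owner}. Envy-freeness does not ask for this. Once the owner is exempted, a single agent can take almost everything, and the reasoning of Example~\ref{ex:intro} becomes a proof for all instances.

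\paragraph{Our Contribution.}
Both results assume that every agent demands at least two goods.
\begin{itemize}[leftmargin=*]
\item \textbf{Existence.} We reprove the existence theorem, including its $\mathcal{O}(mn)$ running time, directly from the definitions (Thm.~\ref{thm:main}). The proof has no auxiliary graph and no colouring bound, and it needs no case distinction on degrees or on the number of agents.

\item \textbf{Welfare maximisation.} As a by-product, a refinement of the construction completes any non-wasteful envy-free partial allocation without creating envy (Lemma~\ref{lem:completion}). This was shown in~\cite[Lemma~18]{IJP26} only when, in addition, some good is demanded by all agents. For instances with no such good, the dependence on $n$ in the time needed to find a best envy-free allocation drops from $2^{\mathcal{O}(n^2\log n)}$~\cite[Theorem~15]{IJP26} to $2^{\mathcal{O}(n\log n)}$ (Thm.~\ref{thm:welfare}). The proof of Theorem~\ref{thm:main} does not use this part.
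\end{itemize}

\paragraph{Related Work.}
Letting each agent pick one item and leaving the remainder to the last agent is an old idea. Closest to our use of it, Br\^anzei, Hosseini and Miltersen~\cite{BHM15} employ such a rule to construct competitive equilibria from equal incomes, which are envy-free, for perfect complements. In their setting each item has a single copy, and the construction needs at least as many items as agents. We apply the rule to the entire stock of each good and check envy directly, so neither prices nor a lower bound on the number of goods in terms of $n$ are needed. The same picking sequence appears in work on truthful mechanisms~\cite{ABM16,BM24}. Padala and Gujar~\cite{PG21} study a serial dictatorship for single-minded agents and also observe that earlier agents do not envy the remainder; their mechanism guarantees envy-freeness up to any good.

Leontief preferences were studied as a model of cluster sharing by Ghodsi et al.~\cite{GZHKSS11} and, with indivisible tasks, by Parkes et al.~\cite{PPS15}. In Section~\ref{sec:welfare}, the integer program is taken from~\cite{IJP26}, as is the idea of comparing agents by their total holdings outside one good. Our use of a maximal unenvied bundle is a counterpart of the minimal envied subsets of Chaudhury et al.~\cite{CKMS21}. For a different model of complements, Pyne et al.~\cite{PVYZ26} complete partial allocations while preserving envy-freeness up to any good.

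\section{Preliminaries}

\paragraph{Problem Instance.}
We keep the notation of~\cite{IJP26}. There are agents $N=\{1,\ldots,n\}$ and goods $G=\{g_1,\ldots,g_m\}$, and good $g_j$ comes in $q_j\ge1$ indivisible copies. Agent $i$ has a demand vector $\mathbf{d}_i=(d_{i1},\ldots,d_{im})\in\mathbb{Z}_{\ge0}^m$ and \emph{demands} the goods in the non-empty set $S_i=\{g_j:d_{ij}>0\}$. We write $V$ for the largest of the numbers $q_j$ and $d_{ij}$.

A \emph{bundle} is a vector in $\mathbb{Z}_{\ge0}^m$, and bundles are compared coordinatewise. A \emph{partial allocation} $\mathbf{X}$ gives each agent $i$ a bundle $\mathbf{X}_i=(x_{i1},\ldots,x_{im})$, subject to $\sum_i x_{ij}\le q_j$ for all $j$. It is \emph{complete} if equality holds for all $j$.

\paragraph{Leontief Utility.}
Agent $i$ values a bundle $\mathbf{y}$ at
\[
u_i(\mathbf{y})=\min_{g_j\in S_i}\lfloor y_j/d_{ij}\rfloor .
\]
In particular, $u_i(\mathbf{y})=0$ if $\mathbf{y}$ \emph{misses} a good of $S_i$, that is, contains no copy of it.

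\paragraph{Fairness and Welfare.}
A partial allocation $\mathbf{X}$ is \emph{envy-free} if $u_i(\mathbf{X}_i)\ge u_i(\mathbf{X}_k)$ for all distinct agents $i,k$. Its \emph{welfare} is $\sum_i u_i(\mathbf{X}_i)$. The problem \LEFA asks for a complete envy-free allocation, and \LWMEFA asks for one whose welfare is largest among all complete envy-free allocations.

\section{\LEFA: Existence and Computation}

\begin{theorem}[{Inamdar, Jain and Pandey~\cite{IJP26}}]\label{thm:main}
Suppose that $|S_i|\ge2$ for all $i\in N$. Then a complete envy-free allocation exists, and one can be computed in $\mathcal{O}(mn)$ time.
\end{theorem}

\begin{proof}
Let each agent $i<n$ name one good of $S_i$. Give all copies of each named good to the first agent that named it, and all copies of the unnamed goods to agent $n$. This allocation $\mathbf{X}$ is complete, and reading the demands and writing down $\mathbf{X}$ takes $\mathcal{O}(mn)$ time.

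Let $i\ne k$. If $k<n$, then $\mathbf{X}_k$ contains copies of at most one good, whereas $|S_i|\ge2$. If $k=n$, then $\mathbf{X}_k$ misses the good named by $i$. Either way $\mathbf{X}_k$ misses a good of $S_i$, so $u_i(\mathbf{X}_k)=0\le u_i(\mathbf{X}_i)$.
\end{proof}

This allocation may have low welfare; the one in~\cite{IJP26} has welfare $0$ whenever $n\ge2$. We show next that the same pattern, in which one agent takes the bulk and every other agent takes at most one good, can also place the copies left over by an optimal partial allocation.

\section{Welfare Maximising Envy-Free Allocation}\label{sec:welfare}

Call a partial allocation $\mathbf{Y}$ \emph{non-wasteful} if $\mathbf{Y}_i=t_i\mathbf{d}_i$ for some $\mathbf{t}\in\mathbb{Z}_{\ge0}^n$ and all $i$; then $u_i(\mathbf{Y}_i)=t_i$. As in~\cite{IJP26}, we first find a best non-wasteful envy-free partial allocation and then complete it. Only the second step is new, but we prove both.

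\paragraph{Step 1: Finding the utilities.}
For distinct agents $i,k$, let $\rho(i,k)$ be an index $j$ that minimises $d_{kj}/d_{ij}$ over $g_j\in S_i$. Consider the integer linear program (ILP) that maximises $\sum_i t_i$ over $\mathbf{t}\in\mathbb{Z}_{\ge0}^n$ subject to
\begin{align}
\textstyle\sum_{i\in N}t_i\,d_{ij}&\le q_j &&\text{for all } g_j\in G,\label{eq:supply}\\
t_k\,d_{k,\rho(i,k)}&\le(t_i+1)\,d_{i,\rho(i,k)}-1 &&\text{for all } i\ne k.\label{eq:envy}
\end{align}
The vector $\mathbf{t}=\mathbf{0}$ is feasible, and~\eqref{eq:supply} bounds the objective by $\sum_j q_j$.

\begin{lemma}[{\cite{IJP26}}]\label{lem:ilp}
A vector $\mathbf{t}\in\mathbb{Z}_{\ge0}^n$ is feasible for the ILP exactly when the bundles $t_i\mathbf{d}_i$ form an envy-free partial allocation. No envy-free partial allocation has welfare above the optimum of the ILP.
\end{lemma}

\begin{proof}
Constraint~\eqref{eq:supply} says that these bundles form a partial allocation. By the choice of $\rho(i,k)$, we have $u_i(t_k\mathbf{d}_k)=\lfloor t_kd_{k,\rho(i,k)}/d_{i,\rho(i,k)}\rfloor$, so~\eqref{eq:envy} says that $u_i(t_k\mathbf{d}_k)\le t_i$. This proves the first claim. For the second, let $\mathbf{X}$ be envy-free and put $t_i=u_i(\mathbf{X}_i)$. Then $t_k\mathbf{d}_k\le\mathbf{X}_k$ for every $k$, and hence $u_i(t_k\mathbf{d}_k)\le u_i(\mathbf{X}_k)\le t_i$. So $\mathbf{t}$ is feasible, and its objective value is the welfare of $\mathbf{X}$.
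\end{proof}

The following is the only outside result that we use.

\begin{proposition}[{\cite{Kannan87,RR23}}]\label{prop:ilp}
An ILP with $p$ variables and encoding length $L$ can be solved deterministically in $p^{\mathcal{O}(p)}\cdot\mathrm{poly}(L)$ time, and with high probability by a randomised algorithm in $(\log 2p)^{\mathcal{O}(p)}\cdot\mathrm{poly}(L)$ time.
\end{proposition}

\paragraph{Step 2: Placing the remaining copies.}
One agent $k$ plays the role of agent $n$ in Theorem~\ref{thm:main} and takes the remaining copies of as many goods as it safely can. Each other good goes to an agent whose envy prevents $k$ from taking it.

\begin{lemma}\label{lem:completion}
Suppose that $|S_i|\ge2$ for all $i\in N$, and let $\mathbf{Y}$ be a non-wasteful envy-free partial allocation. Then a complete envy-free allocation $\mathbf{X}$ with $\mathbf{X}_i\ge\mathbf{Y}_i$ for all $i$ exists and can be computed in polynomial time.
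\end{lemma}

\begin{proof}
Write $\mathbf{Y}_i=t_i\mathbf{d}_i$ and $\mathbf{Z}_i=(t_i+1)\mathbf{d}_i$. Say that $i$ \emph{covets} a bundle $\mathbf{b}$ if $\mathbf{b}\ge\mathbf{Z}_i$, or equivalently if $u_i(\mathbf{b})>t_i$. Define
\[
\Phi_i=\max\{\,y_{ia}z_{ib}: g_a,g_b\in S_i,\ a\ne b\,\},
\]
and note that $y_{ia}z_{ib}=t_i(t_i+1)d_{ia}d_{ib}$ is symmetric in $a$ and $b$. Let $k$ be an agent with the largest $\Phi_k$. Starting from $\mathbf{Y}$, we build $\mathbf{X}$ in two rounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Go through the goods in order. Give $k$ all remaining copies of the current good, unless another agent would then covet the bundle of $k$; in that case, \emph{skip} the good. Let $\mathbf{X}_k$ be the resulting bundle.
\item For each skipped good $g_j$, let
\[
C_j=\{\,i\ne k: z_{ij}>x_{kj},\text{ and } z_{ih}\le x_{kh}\text{ for all }h\ne j\,\}.
\]
Give all remaining copies of $g_j$ to an agent $p\in C_j$ that minimises $\sum_{h\ne j}y_{ph}$.
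\end{enumerate}
Since $\mathbf{Y}$ is envy-free, no agent $i\ne k$ covets $\mathbf{Y}_k$, and by the rule in~(i), none covets $\mathbf{X}_k$. An agent $i$ that caused $g_j$ to be skipped has $z_{ih}\le x_{kh}$ for all $h\ne j$, because the bundle of $k$ only grows. As $i$ does not covet $\mathbf{X}_k$, it lies in $C_j$. Thus (ii) is well defined, and we obtain a complete allocation in polynomial time. The sets $C_j$ are disjoint by definition, so each agent other than $k$ gains copies of at most one good.

Since $u_i(\mathbf{X}_i)\ge t_i$ for all $i$, it remains to show that nobody covets the bundle of another agent. We already know this for $\mathbf{X}_k$ and for the unchanged bundles. So let $p\in C_j$ be the recipient of $g_j$ in~(ii), and suppose that some $i\ne p$ covets $\mathbf{X}_p$. As $p$ gained no other good,
\begin{equation}\label{eq:chain}
z_{ih}\le y_{ph}\le z_{ph}\le x_{kh}\qquad\text{for all }h\ne j.
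\end{equation}

If $i\ne k$, then $i$ does not covet $\mathbf{X}_k$, so~\eqref{eq:chain} gives $i\in C_j$. Since $i$ demands a good other than $g_j$,
\[
\sum_{h\ne j}y_{ih}<\sum_{h\ne j}z_{ih}\le\sum_{h\ne j}y_{ph},
\]
contrary to the choice of $p$.

If $i=k$, take distinct $g_a,g_b\in S_k$ with $\Phi_k=y_{ka}z_{kb}$, where by symmetry $b\ne j$. By~\eqref{eq:chain}, we have $0<z_{kb}\le y_{pb}$. We also have $y_{ka}<z_{pa}$: for $a=j$ because $y_{kj}\le x_{kj}<z_{pj}$, and for $a\ne j$ because $y_{ka}<z_{ka}\le z_{pa}$ by~\eqref{eq:chain}. In particular, $y_{pb}$ and $z_{pa}$ are positive, so $g_a,g_b\in S_p$. Hence
\[
\Phi_k=y_{ka}z_{kb}<z_{pa}y_{pb}\le\Phi_p,
\]
contrary to the choice of $k$.
\end{proof}

Combining the two steps removes the commonly demanded good from the hypotheses of~\cite[Theorem~20]{IJP26}.

\begin{theorem}\label{thm:welfare}
Suppose that $|S_i|\ge2$ for all $i\in N$. Then complete envy-free allocations attain the same maximum welfare as partial ones. Moreover, \LWMEFA has a deterministic algorithm running in $2^{\mathcal{O}(n\log n)}\cdot\mathrm{poly}(n,m,\log V)$ time, and a randomised one running in $2^{\mathcal{O}(n\log\log n)}\cdot\mathrm{poly}(n,m,\log V)$ time.
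\end{theorem}

\begin{proof}
The ILP has $n$ variables and encoding length $\mathrm{poly}(n,m,\log V)$, so Proposition~\ref{prop:ilp} finds an optimal $\mathbf{t}$ within the stated bounds. By Lemma~\ref{lem:ilp}, the bundles $t_i\mathbf{d}_i$ form an envy-free partial allocation. Lemma~\ref{lem:completion} extends it to a complete envy-free allocation of welfare at least $\sum_i t_i$. By Lemma~\ref{lem:ilp} again, no envy-free allocation, partial or complete, has larger welfare.
\end{proof}

\section{Outlook}

When every agent demands at least two goods, envy-freeness follows from two observations: a single good is worthless to everyone, and so is, to a given agent, any bundle from which that agent has removed a demanded good. The first observation fails as soon as one agent demands only one good. Our arguments therefore do not settle the question of~\cite{IJP26} whether existence can be decided in polynomial time when agents of both kinds are present.

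\end{document}
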